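\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\pconv}{\stackrel{p}{\longrightarrow}}
\newcommand{\dconv}{\stackrel{d}{\longrightarrow}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\A}{\bm A}
\newcommand{\B}{\bm B}
\newcommand{\D}{\bm D}
\newcommand{\F}{\bm F}
\newcommand{\bH}{\bm H}
\newcommand{\M}{\bm M}
\newcommand{\bO}{\bm O}
\newcommand{\V}{\bm V}
\newcommand{\W}{\bm W}
\newcommand{\e}{\bm e}
\newcommand{\Lam}{\bm\Lambda}
\newcommand{\tV}{\tilde{\bm V}}
\newcommand{\tF}{\tilde{\bm F}}
\newcommand{\cT}{\mathcal T}

\begin{document}
\title{\large\textsc{Stationary Factor Models with Weaker Loadings:\\ Inference without Mixing}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known limit theory for principal component estimates of weak factors either bounds the loading strength $\alpha$ away from zero or builds the errors from independent variables. This paper shows that stationarity can replace both requirements. Suppose that nondegenerate factors and errors are jointly strictly stationary, that the error matrix has spectral norm $O_p(\sqrt{N+T})$, and that the estimator based on the true loadings is asymptotically normal. When $N$ and $T$ are of the same order, the factor estimate at any given date is then asymptotically normal for every $\alpha>0$. No mixing, linearity or summability of autocovariances is needed. For general $N$ and $T$, the cost of estimating the loadings is bounded in terms of the Lebesgue constant of the estimation window. This constant is of order $\log T$ for ordinary principal components, and the logarithm can occur. A triangular taper removes it, and no estimator can come closer in order to the known-loadings estimator throughout the class. The upper bounds extend, with further logarithms, to volatility paths of bounded variation.
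\end{abstract}

JEL Classification: C32, C38

Keywords: principal components, weak factors, stationarity, data tapers, diffusion index forecasts.

\newpage
\baselineskip=17pt

\section{Introduction}

Factors estimated by principal components (PC) are often used one date at a time. A nowcast or a diffusion index forecast, for instance, depends on the estimate at the last observation. Stock and Watson (2002), Bai and Ng (2002) and Bai (2003) supply the theory when the eigenvalues of $\Lam'\Lam$ grow like $N$, and Onatski (2012) shows that PC fails when they stay bounded. Bai and Ng (2023) study the range in between, where the smallest eigenvalue is of order $N^\alpha$. Their results leave a gap between average and individual errors. The factor space is estimated consistently if $\alpha>0$ and $N^{1-\alpha}/T\to0$. At a given date, however, they need $\alpha>1/3$ for consistency, and $\alpha>1/2$ together with $N^{3/2-\alpha}/T\to 0$ for asymptotic normality.

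Later work narrows the gap by assuming more about the errors. With $N\asymp T$, Choi and Yuan (2024) obtain normality for all $\alpha>0$ under serial independence. Under serial dependence they need $\alpha>1/3$ and a bound on how well distant errors predict the current one. Fan, Yan and Zheng (2024) reach polylogarithmic strength for serially independent sub-Gaussian errors, and leave serial correlation open. Lyu and Yuan (2026) give row-wise results for errors that are separable linear transformations of independent sub-Gaussian variables. Under general moment conditions, Jiang, Uematsu and Yamagata (2026) still require $\alpha>1/2$. These papers suggest a tradeoff in which weaker loadings must be paid for with errors that are closer to independent.

We show that there is no such tradeoff in a stationary panel. Of the dependence conditions in Bai and Ng (2023) we keep only one, $\|\e\|_{sp}^2=O_p(N+T)$, and we add strict stationarity of the factors and errors. The errors may be nonlinear, non-ergodic, or perfectly predictable from their remote past. Let $F_t^*$ be the infeasible estimate from regressing the data at date $t$ on the true loadings. Our main result is that, at any given date and for the usual rotation $\bH$,
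\begin{equation}\label{eq:intro}
N^{\alpha/2}(\tilde F_t-\bH'F_t^*)=O_p\Big(L\,\frac{1+N/T}{N^{\alpha/2}}\Big).
\end{equation}
Here $L$ is the Lebesgue constant of the weights given to the observations in the sample covariance matrix. Ordinary PC has $L\le1+\log T$. When $N\asymp T$, it therefore inherits the limit distribution of $F_t^*$ for every $\alpha>0$. Triangular weights have $L\le2$. With them, the condition of Bai and Ng for average consistency gives consistency at each date, and (\ref{eq:intro}) vanishes once $N^{1-\alpha/2}/T\to0$. The latter is the condition that Choi and Yuan obtain for errors independent in both dimensions. The strengths of the factors may differ in any way, and eigenvalues need not be distinct.

The bound is sharp in two senses. First, when $T=O(N)$ and $L\to\infty$, its order is attained by a Gaussian error process, whatever the weights. For ordinary PC a single fixed process produces the factor $\log T$ at the end of the sample. Second, no estimator can improve throughout our class on the order in (\ref{eq:intro}) with $L=1$. The tapered estimator is thus rate optimal for approximating $F_t^*$.

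The argument does not leave observations out. An average bound already says that most dates are well estimated. Stationarity does not at once make all dates alike, because they sit at different positions in the sample. It does so if the sample moves along with the date, but then the estimator changes too. In the frequency domain, moving the sample only multiplies each component of the weights by a number of modulus one. This is enough to preserve the average bound, at a cost of $L$ for each order of a perturbation series. The ingredients are classical. Averaging over shifts is the transference idea of Calder\'on (1968). The Fourier bound is the standard one for Toeplitz Schur multipliers (Bennett, 1977), and the logarithm is that of triangular truncation (Kwapie\'n and Pe{\l}czy\'nski, 1970). Neumann series are used for entrywise eigenvector bounds by Eldridge, Belkin and Wang (2018), and tapers are a familiar remedy for spectral leakage (Dahlhaus, 1988). We are not aware of earlier work that combines them to dispense with independence in principal components.

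Section 2 gives the setup, Section 3 the main bound, and Section 4 the distribution theory. Section 5 contains the lower bounds. Section 6 allows volatility to change over time. Remaining proofs are in the Appendix.

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{sp}$ for the spectral norm, $[\bm Y]_t$ for row $t$ of $\bm Y$, and $\circ$ for the entrywise product. Integrals over frequencies run over $[-\pi,\pi]$, and $\ii=\sqrt{-1}$. Limits are taken as $N,T\to\infty$, and the law of the data may change with $(N,T)$.

\section{The Econometric Setup}

The $N\times1$ vector of observations at date $t$ is
\[X_t=\Lam F_t+e_t,\]
where $\Lam$ is $N\times r$ with known rank $r$. Stacking $t=1,\ldots,T$ gives $\bm X=\F\Lam'+\e$. Put
\[\B=(\Lam'\Lam)^{1/2},\qquad \V=\Lam\B^{-1},\qquad \M=\bm I_N-\V\V',\qquad u_t=\M e_t .\]
If $\Lam$ were known, least squares would give
\[F_t^*=(\Lam'\Lam)^{-1}\Lam'X_t=F_t+\B^{-1}\V'e_t,\qquad\text{and}\qquad X_t=\Lam F_t^*+u_t.\]

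A \emph{window} is a set of nonrandom weights $w_1,\ldots,w_T\ge0$ that sum to $T$. We set $w_s=0$ for all other $s$ and write $\W=\diag(w_s)$, with dimension given by the context. Let $\D^2$ be the diagonal matrix of the $r$ largest eigenvalues of $\bm S=T^{-1}\sum_sw_sX_sX_s'$, and let $\tV$ hold the corresponding orthonormal eigenvectors. The estimates and the rotation matrix are
\[\tilde\Lam=\tV\D,\qquad \tilde F_t=\D^{-1}\tV'X_t,\qquad \bH=\Lam'\tilde\Lam(\tilde\Lam'\tilde\Lam)^{-1}=\Lam'\tV\D^{-1}.\]
Thus $\tF'\W\tF/T=\bm I_r$. The formula for $\tilde F_t$ also applies to an observation that arrives after date $T$. We write $\hat F_t=\bH'^{-1}\tilde F_t$ for the estimate in the coordinates of $F_t$. The \emph{flat} window $w_s=1$ gives ordinary PC, and $\bH$ is then the matrix $\bH_{NT,4}$ of Bai and Ng (2023).

The Lebesgue constant of the window is
\[L=\frac1{2\pi}\int|\hat w(\omega)|\,d\omega,\qquad \hat w(\omega)=\sum_sw_s\ee^{-\ii\omega s}.\]
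Fourier inversion gives $1\le\max_sw_s\le L$. For the flat window, $|\hat w(\omega)|\le\min(T,\pi/|\omega|)$, so $L\le1+\log T$. It is classical that $L\sim4\pi^{-2}\log T$ in this case. The \emph{triangular} window is
\[w_s=\frac{T}{m_1m_2}\min(s,T+1-s),\qquad m_1=\lfloor (T+1)/2\rfloor,\quad m_2=T+1-m_1 .\]
It is $T/(m_1m_2)$ times the convolution of two blocks of ones, of lengths $m_1$ and $m_2$. The Cauchy--Schwarz inequality and Parseval's identity give $L\le T/\sqrt{m_1m_2}\le2$.

\subsection{Weaker Loadings in a Stationary Panel}

In asymptotic statements $r$ is fixed, and $\theta>0$ and $\nu\ge1$ are nonrandom sequences.

\paragraph{Assumption A1:} For each $(N,T)$, the sequence $(\Lam,F_t,e_t)$, $t\in\mathbb Z$, is strictly stationary.

\paragraph{Assumption A2:} $\|\e\|_{sp}^2=O_p(T\nu)$.

\paragraph{Assumption A3:} $\|\B^{-1}\|_{sp}=O_p(1/\theta)$, $\|\F\|^2=O_p(T)$, and $(\F'\W\F/T)^{-1}=O_p(1)$.

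\paragraph{Assumption A4:} $L\nu/\theta^2\to0$.

\bigskip
The loadings may be fixed or random. The setting of Bai and Ng (2023) corresponds to $\nu=1+N/T$ and $\theta=N^{\alpha/2}$, where $\alpha$ is the exponent of the weakest loading. Nothing is assumed about the stronger ones. For flat and triangular windows, the conditions on $\F$ hold if $F_t$ is a fixed ergodic process with a finite and nonsingular second moment matrix.

Assumption A2 is the only limit on dependence, and it does not imply mixing. Take $e_{it}=\sqrt2\cos(2\pi it/(2N+1)+\psi_i)$ with independent uniform phases $\psi_i$. This process is stationary and exactly periodic. Its $N$ series are orthogonal over each period, so $\|\e\|_{sp}^2\le T+2N+1$.

For a broader class, let $e_t=\bm\Psi\varepsilon_t$ with $\|\bm\Psi\|_{sp}$ bounded. Suppose the $N$ series in $\varepsilon_t$ are mutually independent and stationary, with mean zero, uniformly bounded spectral densities, and uniformly bounded $q$-th moments for some $q\ge2$. Tropp (2016) shows that independent positive semidefinite $T\times T$ matrices satisfy
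\[E\Big\|\sum_i\bm Y_i\Big\|_{sp}\le2\Big\|\sum_iE\bm Y_i\Big\|_{sp}+C(1+\log T)\,E\max_i\|\bm Y_i\|_{sp}\]
for an absolute constant $C$. Let $\bm Y_i$ be the outer product of series $i$ with itself. The first term is $O(N)$, and the expected maximum is $O(TN^{2/q})$ by Jensen's inequality. Hence A2 holds with $\nu=N/T+N^{2/q}\log T$, whatever the nonlinear dynamics of each series.

\subsection{A Useful Identity}

A subscript $+$ indicates that a matrix has rows $t=1,\ldots,3T$. The extra rows serve only in proofs. Let
\[\A=\bm u_+\bm u_+'/T,\qquad\bO=\V'\tV,\qquad R_t=\tV'u_t.\]
Since $\bH\D=\B\bO$, the decomposition $X_t=\Lam F_t^*+u_t$ gives
\begin{equation}\label{eq:R}
\D(\tilde F_t-\bH'F_t^*)=R_t,\qquad \B(\hat F_t-F_t)=\V'e_t+\bO'^{-1}R_t
\end{equation}
whenever $\D$ and $\bO$ are invertible. Thus $R_t$ is the cost of not knowing $\Lam$, on the scale of the sampling error $\V'e_t$.

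For positive numbers $\lambda,\kappa,\varphi,c$, put $\rho=L\kappa/(c\lambda)^2$ and define the event
\[\Omega=\Big\{\|\B^{-1}\|_{sp}\le1/\lambda,\quad\|\bm u_+\|_{sp}^2\le T\kappa,\quad\|\F_+^*\|^2\le T\varphi^2,\quad \F^{*\prime}\W\F^*\ge Tc^2\bm I_r\Big\}.\]

\begin{lemma}\label{lem:series}
Suppose that $\rho\le1/2$. On $\Omega$,
\begin{itemize}
\item[i.] $\|\D^{-1}\|_{sp}\le1/(c\lambda)$, $\|\bH\|_{sp}\le3/(2c)$, $\|\M\tV\|^2_{sp}\le\rho$, and $\|\bO^{-1}\|_{sp}\le\sqrt2$;
\item[ii.] $\tF_+=\sum_{k\ge0}(\A\W)^k\F_+^*\bH\D^{-2k}$.
\end{itemize}
\end{lemma}

\paragraph{Proof:} We have $\V'\bm S\V=\B(\F^{*\prime}\W\F^*/T)\B\ge(c\lambda)^2\bm I_r$. The bound on $\D^{-1}$ follows from the Courant--Fischer theorem. Next, $\tV=\bm S\tV\D^{-2}$ and $\M X_s=u_s$ imply
\[\M\tV=\bm u'\W\tF\D^{-1}/T.\]
As $\|\W^{1/2}\tF\|_{sp}=\sqrt T$ and $\|\W\|_{sp}\le L$, we obtain $\|\M\tV\|_{sp}^2\le\rho$. Then $\bO'\bO=\bm I_r-\tV'\M\tV\ge\bm I_r/2$. Substituting the last display into $R_t=(\M\tV)'u_t$ in (\ref{eq:R}) gives
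\begin{equation}\label{eq:identity}
\tF_+=\F_+^*\bH+\A\W\tF_+\D^{-2}.
\end{equation}
Multiplying by $\W^{1/2}$ shows that $c\sqrt T\|\bH\|_{sp}\le\|\W^{1/2}\F^*\bH\|_{sp}\le\sqrt T(1+\rho)$, which completes (i). After $k$ iterations of (\ref{eq:identity}), the remainder has norm at most $\rho^k\|\tF_+\|$. This proves (ii). $\Box$

\section{Errors in Estimating the Factors at a Given Date}

By Lemma \ref{lem:series}, we need to bound one row of $(\A\W)^k\F_+^*$. Bounding it by the norm of the whole matrix loses a factor $\sqrt T$. Losses of this kind produce the thresholds $1/3$ and $1/2$. The next lemma shows that the norm of the whole matrix can be shared among $T$ rows, even when each row is computed with its own translate of the window.

\subsection{Moving the Window}

For $\tau=0,\ldots,T-1$, let $\W_\tau=\diag(w_{s-\tau}:s=1,\ldots,3T)$.

\begin{lemma}\label{lem:shift}
For any $3T\times3T$ matrix $\A$, any matrix $\bm Y$ with $3T$ rows, any $k\ge1$ and any $1\le t\le2T$,
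\[\Big(\sum_{\tau=0}^{T-1}\big\|[(\A\W_\tau)^k\bm Y]_{t+\tau}\big\|^2\Big)^{1/2}\le L^k\|\A\|_{sp}^k\|\bm Y\|.\]
\end{lemma}

\paragraph{Proof:} Let $\bm\Delta_\omega=\diag(\ee^{\ii\omega s}:s=1,\ldots,3T)$, which is unitary. Fourier inversion gives $\W_\tau=(2\pi)^{-1}\int\hat w(\omega)\ee^{-\ii\omega\tau}\bm\Delta_\omega\,d\omega$. Therefore
\[[(\A\W_\tau)^k\bm Y]_{t+\tau}=\int\!\cdots\!\int\ee^{-\ii\tau(\omega_1+\cdots+\omega_k)}\,[\A\bm\Delta_{\omega_1}\cdots\A\bm\Delta_{\omega_k}\bm Y]_{t+\tau}\prod_{j=1}^k\frac{\hat w(\omega_j)\,d\omega_j}{2\pi}.\]
The matrix inside the brackets on the right does not depend on $\tau$, and its Frobenius norm is at most $\|\A\|_{sp}^k\|\bm Y\|$. Different values of $\tau$ select different rows of it, and the scalar in front has modulus one. Minkowski's integral inequality gives the result. $\Box$

\subsection{The Factors}

The main bound holds in finite samples and for any number of factors.

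\begin{proposition}\label{prop:finite}
Suppose that Assumption A1 holds and $\rho\le1/2$. For any nonrandom set $\cT\subset\{1,\ldots,2T\}$ of $m\ge1$ dates and any $x>0$,
\[P\bigg\{\Big(\frac1m\sum_{t\in\cT}\|R_t\|^2\Big)^{1/2}>\frac{3x\varphi}{c^2}\,\frac{L\kappa}{\lambda}\bigg\}\le\frac1{x^2}+2P(\Omega^c).\]
\end{proposition}

\paragraph{Proof:} Define the $[0,\infty]$-valued variables
\[\Xi_\tau=\sum_{k\ge1}(c\lambda)^{-2k}\Big(\frac1m\sum_{t\in\cT}\big\|[(\A\W_\tau)^k\F_+^*]_{t+\tau}\big\|^2\Big)^{1/2}.\]
On $\Omega$, Lemma \ref{lem:series} gives $R_t'=\sum_{k\ge1}[(\A\W)^k\F_+^*]_t\bH\D^{1-2k}$, and so
\begin{equation}\label{eq:RXi}
\Big(\frac1m\sum_{t\in\cT}\|R_t\|^2\Big)^{1/2}\le\frac{3\lambda}2\,\Xi_0 .
\end{equation}
Written out in full,
\[[(\A\W_\tau)^k\F_+^*]_{t+\tau}=\frac1{T^k}\sum_{s_1,\ldots,s_k=1}^Tw_{s_1}\cdots w_{s_k}(u_{t+\tau}'u_{s_1+\tau})\cdots(u_{s_{k-1}+\tau}'u_{s_k+\tau})F_{s_k+\tau}^{*\prime}.\]
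Hence $\Xi_\tau$ is $\Xi_0$ evaluated at the process shifted by $\tau$. By A1, all the $\Xi_\tau$ have the same distribution. On $\Omega$, the triangle inequality and Lemma \ref{lem:shift} give
\[\Big(\frac1T\sum_{\tau=0}^{T-1}\Xi_\tau^2\Big)^{1/2}\le\sum_{k\ge1}\rho^k\varphi\le2\rho\varphi .\]
On that event, at most a fraction $x^{-2}$ of the $\Xi_\tau$ can exceed $2x\rho\varphi$. Consequently
\begin{equation}\label{eq:transfer}
P(\Xi_0>2x\rho\varphi)=E\Big[\frac1T\sum_{\tau=0}^{T-1}1\{\Xi_\tau>2x\rho\varphi\}\Big]\le\frac1{x^2}+P(\Omega^c).
\end{equation}
Combine this with (\ref{eq:RXi}) and $\lambda\rho=L\kappa/(c^2\lambda)$. $\Box$

\begin{proposition}\label{prop:rate}
Under Assumption A, for any nonrandom nonempty sets $\cT\subset\{1,\ldots,2T\}$,
\[\frac1{|\cT|}\sum_{t\in\cT}\|R_t\|^2=O_p\Big(\frac{L^2\nu^2}{\theta^2}\Big).\]
In particular, for any nonrandom sequence of dates $1\le t\le2T$,
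\begin{equation}\label{eq:expansion}
\B(\hat F_t-F_t)=\V'e_t+O_p\Big(\frac{L\nu}\theta\Big),\qquad \tilde F_t-\bH'F_t^*=O_p\Big(\frac{L\nu}{\theta^2}\Big),
\end{equation}
and $\tilde F_t-\bH'F_t\pconv0$.
\end{proposition}

\paragraph{Proof:} The three blocks of $T$ rows have the same law, so $\|\bm u_+\|_{sp}^2\le\|\e_+\|_{sp}^2=O_p(T\nu)$ and $\|\F_+\|^2=O_p(T)$. Moreover,
\[L\|\F_+^*-\F_+\|^2\le rL\|\e_+\|_{sp}^2\|\B^{-1}\|_{sp}^2=o_p(T)\]
by A4. Hence $\|\F_+^*\|^2=O_p(T)$ and $(\F^{*\prime}\W\F^*/T)^{-1}=O_p(1)$. Take $\lambda=\theta/C$, $\kappa=C\nu$, $\varphi=C$ and $c=1/C$. Then $\limsup P(\Omega^c)$ can be made arbitrarily small by taking $C$ large, and $\rho\to0$ for each $C$. Proposition \ref{prop:finite} gives the first claim. Equation (\ref{eq:R}) and Lemma \ref{lem:series}(i) give (\ref{eq:expansion}).

Finally, $T^{-1}\sum_{s\le T}\|\V'e_s\|^2=O_p(\nu)$, and the summands have the same law. The argument in (\ref{eq:transfer}) gives $\V'e_t=O_p(\sqrt\nu)$. Thus $F_t^*-F_t=O_p(\sqrt\nu/\theta)=o_p(1)$, and consistency follows from $\bH=O_p(1)$. $\Box$

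\bigskip
With $\nu=1+N/T$ and $\theta=N^{\alpha/2}$, this is (\ref{eq:intro}). For the triangular window and $\alpha>0$, A4 reduces to $N^{1-\alpha}/T\to0$.

Assumption A1 cannot simply be dropped. Let $N=T$, $r=1$, $F_t=1$ and $\|\Lam\|=\theta\to\infty$, with $\Lam$ nonrandom and the window flat. Let $\varepsilon_t$ be iid $\mathcal N(0,\bm I_N)$. Set $e_t=\varepsilon_t$ for $t<T$ and $e_T=\varepsilon_T+T^{-1/2}\sum_{s<T}\varepsilon_s$. Then A2--A4 hold with $\nu=2$, but $T^{-1}\sum_su_T'u_sF_s^*=\sqrt N(1+o_p(1))$. Lemma \ref{lem:series}, applied with $T$ rows, gives $\hat F_T-F_T^*=\sqrt N\theta^{-2}(1+o_p(1))$. One exceptional date thus makes the estimate inconsistent for all $\alpha\le1/2$.

\section{Distribution Theory}

We now require that the infeasible estimate be asymptotically normal and that the remainder in (\ref{eq:expansion}) vanish.

\paragraph{Assumption B:} $\V'e_t\dconv\mathcal N(0,\bm\Gamma)$, where $\bm\Gamma>0$.

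\paragraph{Assumption C:} $L\nu/\theta\to0$.

\bigskip
Assumption B concerns a single cross-section and says nothing about serial dependence. In the periodic example of Section 2.1 it follows from Lindeberg's theorem, if the loadings are nonrandom and bounded. Assumption C implies A4 because $L\nu\ge1$.

To estimate the variance, let $\tilde\e=\bm X-\tF\tilde\Lam'$. Let $\bm K$ be a nonrandom positive semidefinite $N\times N$ matrix with unit diagonal, and put
\[\tilde{\bm\Gamma}=\tV'\big(\bm K\circ(\tilde\e'\tilde\e/T)\big)\tV.\]
The choice $\bm K=\bm I_N$ is meant for cross-sectionally uncorrelated errors. Blocks of ones give a cluster estimator, and other choices give spatial kernel estimators.

\begin{proposition}\label{prop:clt}
Suppose that Assumptions A, B and C hold, and let $1\le t\le2T$ be any nonrandom sequence of dates.
\begin{itemize}
\item[i.] $(\Lam'\Lam)^{1/2}(\bH'^{-1}\tilde F_t-F_t)\dconv\mathcal N(0,\bm\Gamma)$.
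\item[ii.] If also $\max_i\|\Lambda_i\|=O_p(1)$, $\|\bm K\|_{sp}=O(\theta)$ and $\V'(\bm K\circ(\e'\e/T))\V\pconv\bm\Gamma$, then
\[(\tilde F_t-\bH'F_t)'\D\tilde{\bm\Gamma}^{-1}\D(\tilde F_t-\bH'F_t)\dconv\chi^2_r.\]
\end{itemize}
\end{proposition}

Part (i) is immediate from (\ref{eq:expansion}). Each direction of the factor space is estimated at its own rate, although only the weakest enters Assumption C. Part (ii) says that a variance formula which works with the true loadings and errors also works with estimated ones. The statistic does not involve $\theta$.

When $\nu=1+N/T$ and $\theta=N^{\alpha/2}$ with $\alpha>0$, Assumption C for the triangular window is $N^{1-\alpha/2}/T\to0$. At $\alpha=1$ this is the condition $\sqrt N/T\to0$ of Bai (2003). For ordinary PC with $N\asymp T$, Assumption C is $\theta/\log T\to\infty$.

\subsection{The Loadings and the Common Component}

Stationarity over time does not make the units alike. To treat a given unit we impose the same symmetry on the cross-section. It holds, for example, if the units are iid given $\F$, with a law that may depend on $(N,T)$. Let $e_{(i)}$ be column $i$ of $\e$, and let $\bm G=\tF'\F/T$.

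\begin{proposition}\label{prop:load}
Suppose that Assumptions A and C hold for the flat window with $\nu=1+N/T$, that $\|\e\V\|^2=O_p(T)$ and $\V'\e'\F/T\pconv0$, and that $(N+T)\log N/(\theta\sqrt{NT})\to0$. Suppose that $(\F,\Lambda_i,e_{(i)})$, $i\in\mathbb Z$, is strictly stationary in $i$, with $\F'e_{(i)}=O_p(\sqrt T)$. Suppose also that $\B_N^{-1}\Lam'\Lam\B_N^{-1}$ and its inverse are $O_p(1)$ for some nonrandom diagonal $\B_N$ with $\|\B_N^{-1}\|_{sp}=O(1/\theta)$. Then for any nonrandom $i\le N$ and $t\le T$,
\begin{align*}
\bm G^{-1}\tilde\Lambda_i-\Lambda_i&=(\F'\F)^{-1}\F'e_{(i)}+o_p(T^{-1/2}),\\
\tilde\Lambda_i'\tilde F_t-\Lambda_i'F_t&=\Lambda_i'(\Lam'\Lam)^{-1}\Lam'e_t+F_t'(\F'\F)^{-1}\F'e_{(i)}+o_p\big(\|\B^{-1}\Lambda_i\|+T^{-1/2}\big).
\end{align*}
\end{proposition}

The leading terms are those of the strong factor theory. When $N\asymp T$, the rate conditions hold for every $\alpha>0$.

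\subsection{Implications for Factor-Augmented Forecasts}

Let $y_{t+h}=\gamma'F_t+\beta'g_t+\epsilon_{t+h}$, where $g_t$ is observed and $h,\gamma,\beta$ are fixed. Put $z_t=(F_t',g_t')'$. Regress $y_{t+h}$ on $(\tilde F_t,g_t)$ for $t\le T-h$, and let $\hat y_{T+h|T}$ be the fitted value at $(\tilde F_T,g_T)$. It estimates $y_{T+h|T}=\gamma'F_T+\beta'g_T$. Sums in this subsection run over $t\le T-h$.

\begin{proposition}\label{prop:forecast}
Suppose that Assumptions A, B and C hold and that $T^{-1}\sum z_tz_t'\pconv\bm\Sigma_z>0$. Suppose that $z_T$, $\|\e\V\|^2/T$, $T^{-1}\sum\epsilon_{t+h}^2$ and $T^{-1/2}\sum z_t\epsilon_{t+h}$ are $O_p(1)$, and that $T^{-1}\sum\V'e_t(z_t',\epsilon_{t+h})\pconv0$. Then
\[\hat y_{T+h|T}-y_{T+h|T}=\gamma'\B^{-1}\V'e_T+z_T'\bm\Sigma_z^{-1}\frac1T\sum z_t\epsilon_{t+h}+o_p\Big(\frac1\theta+\frac1{\sqrt T}\Big).\]
\end{proposition}

This is the expansion behind the forecast intervals of Bai and Ng (2006). It is obtained here without $\sqrt T/N^\alpha\to0$ or $\alpha>1/2$. The first term is of exact order $1/\theta$ when $\|\B^{-1}\gamma\|$ is, as happens if $\gamma\ne0$ and all loadings have strength $\theta^2$. The proposition concerns the forecast, and makes no claim of $\sqrt T$ inference for the coefficients.

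\section{Lower Bounds}

In this section $r=1$ and $\nu=1+N/T$.

\subsection{The Price of the Window}

Let $\Lam=\theta v$ for a nonrandom unit vector $v$, and let $F_t=\sqrt2\cos(\omega_0t+\psi)$ with $\psi$ uniform on $[0,2\pi]$. Let the $N$ error series be independent of $\psi$ and of each other. Each is stationary Gaussian with mean zero and autocovariances
\[\gamma_k=\frac1{2\pi}\int f(\omega)\ee^{\ii\omega k}d\omega,\qquad f\text{ even},\quad\tfrac12\le f\le\tfrac32.\]
We call this the cyclical model $(\omega_0,f)$.

\begin{proposition}\label{prop:window}
Suppose that $T=O(N)$, $L\to\infty$ and $L\nu/\theta^2\to0$. Every sequence of cyclical models satisfies Assumption A, and the following hold.
\begin{itemize}
\item[i.] For any such windows and any dates $1\le t\le2T$, there are cyclical models in which $\theta^2(\hat F_t-F_t^*)/(L\nu)$ and its reciprocal are both $O_p(1)$. In these models, $\theta(\hat F_t-F_t)/\sqrt{\gamma_0}\dconv\mathcal N(0,1)$ if and only if $L\nu/\theta\to0$.
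\item[ii.] Take the flat window and $\omega_0=\pi/2$, with $f=3/2$ on $|\omega|\le\pi/2$ and $f=1/2$ elsewhere. Then $v'e_T\sim\mathcal N(0,1)$ and
\[\theta(\hat F_T-F_T)=v'e_T+\frac{N\log T}{2\pi T\theta}\big(F_{T-1}+o_p(1)\big).\]
\end{itemize}
\end{proposition}

In part (ii), the laws of the factor and of each error series do not change with $(N,T)$. The error spectrum jumps at the frequency of the factor, and the abrupt end of the sample turns the jump into a phase shift of the last estimate. By Proposition \ref{prop:rate}, the triangular window removes the logarithm at date $T$, even though it gives that date almost no weight in estimating the loadings.

\subsection{A Bound for All Estimators}

The remaining factor $\nu/\theta$ reflects a failure of identification. As in Zhu (2019), the difficulty comes from a component that is too weak to count as a factor.

\begin{proposition}\label{prop:minimax}
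Suppose that $\nu/\theta^2\to0$. There are two one-factor models that generate the same data and have the following properties. Each has $\|\Lam\|=\theta$ and satisfies Assumptions A and B for the triangular window. In each, $E(e_t\mid\Lam,\F)=0$, the errors are serially uncorrelated, and $\mathrm{Var}(e_t\mid\Lam)$ has bounded eigenvalues. No estimator $\check F$ satisfies
\[H^{-1}\check F_t-F_t^*=o_p(\nu/\theta^2),\qquad t=T-1,T,\]
in both models, even along a subsequence, and even if the nonzero random scalar $H$ is chosen separately in each. The same is true with $F_t$ in place of $F_t^*$.
\end{proposition}

Two dates are used because a free scalar can fit any one date. Propositions \ref{prop:rate} and \ref{prop:minimax} together show that the tapered estimator is as close in order to $F_t^*$ as is possible throughout the class. In particular, given $\nu/\theta^2\to0$, an estimator within $o_p(1/\theta)$ of $F_t^*$ in all these models exists if and only if $(1+N/T)/\theta\to0$.

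\section{Heterogeneous Volatility}

Strict stationarity excludes episodes such as a permanent fall in volatility. Deterministic changes of this kind can be handled in the same way as the window. Say that matrices $\bm\Psi_1,\ldots,\bm\Psi_T$ have \emph{Fourier bound} $b$ if, for some measure $\mu$ and complex matrix function $\hat{\bm\Psi}$,
\[\bm\Psi_t=\int\ee^{\ii\omega t}\hat{\bm\Psi}(\omega)\,d\mu(\omega)\quad(t=1,\ldots,T),\qquad\int\|\hat{\bm\Psi}(\omega)\|_{sp}\,d\mu(\omega)\le b.\]

\paragraph{Assumption A$'$:} (i) $F_t=\bm\Phi_t\xi_t$ and $e_t=\bm\Psi_t\varepsilon_t$, where $(\Lam,\xi_t,\varepsilon_t)$ is strictly stationary, and the nonrandom matrices $\bm\Phi_t$ and $\bm\Psi_t$ have Fourier bounds $a\ge1$ and $b\ge1$. (ii) Stacking $t=1,\ldots,T$, $\|\bm\varepsilon\|_{sp}^2=O_p(T\nu)$ and $\|\bm\xi\|^2=O_p(T)$. (iii) $\|\B^{-1}\|_{sp}=O_p(1/\theta)$ and $(\F'\W\F/T)^{-1}=O_p(1)$. (iv) $b^2L\nu/\theta^2\to0$.

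\begin{proposition}\label{prop:het}
Under Assumption A$'$, for any nonrandom sequence of dates $1\le t\le T$,
\[\B(\hat F_t-F_t)=\V'e_t+O_p(ab^2L\nu/\theta).\]
\end{proposition}

Let $\bm\Psi_t=\diag(\sigma_{1t},\ldots,\sigma_{Nt})$, and suppose that $|\sigma_{i1}|+\sum_{t=2}^T|\sigma_{it}-\sigma_{i,t-1}|\le C$ for every $i$. Summation by parts gives $|\sum_{t=1}^T\sigma_{it}\ee^{-\ii\omega t}|\le C\min(T,\pi/|\omega|)$. This is uniform in $i$, so we can take $b=O(\log T)$ even if each unit has its own break dates. If instead $\sigma_{it}=s_i(t/T)$, where the $s_i$ extend to functions of period two that are uniformly bounded along with their first two derivatives, then their Fourier series give $b=O(1)$. The same remarks apply to $\bm\Phi_t$.

For paths of bounded variation, the remainder of ordinary PC is therefore $O_p(\nu\log^4T/\theta)$. If $\nu=1+N/T$, $N\asymp T$, and Assumption B holds at the date of interest, asymptotic normality again holds for every $\alpha>0$.

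\section{Conclusion}

In a stationary panel, a spectral norm bound on the errors controls the factor estimate at each given date, and not only on average. The thresholds $\alpha>1/3$ and $\alpha>1/2$ can then be dropped without assuming independence or mixing. What serial dependence can cost is the Lebesgue constant of the window, and a taper keeps that constant bounded.

The results are for a known number of factors and for dates chosen in advance. They do not give bands that hold simultaneously over the sample, which Zhang, Barigozzi and Cho (2026) obtain for strong factors under explicit dependence conditions. Our assumptions also do not nest those of earlier papers that allow volatility to vary freely over time.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\subsection*{Proof of Results in Section 4}

\paragraph{Proof of Proposition \ref{prop:clt}(ii):} Let $\bm P=\tV\tV'$, so that $\tilde\e=\bm X(\bm I_N-\bm P)$. The spectral norm of $\W^{1/2}\tilde\e$ is the $(r+1)$-th singular value of $\W^{1/2}\bm X$, which is at most $\sqrt L\|\e\|_{sp}$. Hence $\|\W^{1/2}\F\Lam'(\bm I_N-\bm P)\|_{sp}\le2\sqrt L\|\e\|_{sp}$, and A3 gives $\|\Lam'(\bm I_N-\bm P)\|_{sp}=O_p(\sqrt{L\nu})$. The matrix $\tilde\e-\e=\F\Lam'(\bm I_N-\bm P)-\e\bm P$ has rank at most $2r$. Therefore both $\|\tilde\e-\e\|$ and $\|\tilde\e\|_{sp}$ are $O_p(\sqrt{TL\nu})$.

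For $p\in\mathbb R^N$ and a $T\times N$ matrix $\bm E$, define
\[Q(p,\bm E)=\big\{p'(\bm K\circ(\bm E'\bm E/T))p\big\}^{1/2}=T^{-1/2}\|\bm E\,\diag(p)\bm K^{1/2}\|.\]
This is a seminorm in each argument. Since $K_{ii}=1$,
\[\sqrt T\,Q(p,\bm E)\le\min\Big\{\|\bm E\|_{sp}\|p\|,\ \|\bm E\|\,\|\bm K\|_{sp}^{1/2}\max_i|p_i|\Big\}.\]
Now $\tV=\V\bO+\M\tV$, where $\|\M\tV\|_{sp}=O_p(\sqrt{L\nu}/\theta)$ by Lemma \ref{lem:series}. The rows of $\V$ are uniformly $O_p(1/\theta)$. Uniformly over unit vectors $x\in\mathbb R^r$,
\begin{align*}
|Q(\tV x,\tilde\e)-Q(\V\bO x,\e)|&\le Q(\M\tV x,\tilde\e)+Q(\V\bO x,\tilde\e-\e)\\
&=O_p(L\nu/\theta)+O_p(\sqrt{L\nu/\theta})=o_p(1).
\end{align*}
It follows that $\tilde{\bm\Gamma}=\bO'\bm\Gamma\bO+o_p(1)$. Also $\D(\tilde F_t-\bH'F_t)=\tV'e_t=\bO'\V'e_t+R_t$, with $R_t=o_p(1)$. As $\bO$ and its inverse are $O_p(1)$, the statistic equals $e_t'\V\bm\Gamma^{-1}\V'e_t+o_p(1)$. $\Box$

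\bigskip
For the next two proofs, let $\delta_t=\hat F_t-F_t$, and stack these into the $T\times r$ matrix $\bm\delta$. By (\ref{eq:R}), Proposition \ref{prop:rate}, Assumption C and $\|\e\V\|^2=O_p(T)$,
\begin{equation}\label{eq:delta}
\|\bm\delta\B-\e\V\|=o_p(\sqrt T),\qquad\|\bm\delta\B\|=O_p(\sqrt T),\qquad\|\bm\delta\|=O_p(\sqrt T/\theta).
\end{equation}

\paragraph{Proof of Proposition \ref{prop:load}:} From $\tF=(\F+\bm\delta)\bH$ and $\tF'\tF/T=\bm I_r$ we have $\bH\tF'(\F+\bm\delta)/T=\bm I_r$. By (\ref{eq:delta}) and $\V'\e'\F/T\pconv0$, we also have $\B\bm\delta'\tF/T=o_p(1)$. Hence
\begin{equation}\label{eq:GH}
\bm G'\bH'=\bm I_r-\bm\delta'\tF\bH'/T=\bm I_r+\B^{-1}o_p(1),
\end{equation}
and $\bm G^{-1}=O_p(1)$.

Regard $\bm X'$ as a panel indexed by $i$, with factors $\sqrt N\B_N^{-1}\Lambda_i$ and loading matrix $\F\B_N/\sqrt N$. It satisfies A1--A3 with $1+T/N$ in place of $\nu$ and $\theta\sqrt{T/N}$ in place of $\theta$. Its flat window has Lebesgue constant at most $1+\log N$, so the rate condition in the proposition gives Assumption C for this panel. Its eigenvector matrix is $\tF/\sqrt T$. Proposition \ref{prop:rate} therefore yields
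\[T^{-1/2}\tF'\big(\bm I_T-\F(\F'\F)^{-1}\F'\big)e_{(i)}=o_p(1).\]
Since $\tilde\Lambda_i=\bm G\Lambda_i+\tF'e_{(i)}/T$, the first expansion follows.

Write $\bm G^{-1}\tilde\Lambda_i=\Lambda_i+\ell_i$, where $\ell_i=O_p(T^{-1/2})$. The argument in (\ref{eq:transfer}) shows that $F_t$ and $\V'e_t$ are $O_p(1)$. By (\ref{eq:GH}),
\[\tilde\Lambda_i'\tilde F_t=(\Lambda_i+\ell_i)'\bm G'\bH'(F_t+\delta_t)=\Lambda_i'F_t+\Lambda_i'\delta_t+\ell_i'F_t+o_p\big(\|\B^{-1}\Lambda_i\|+T^{-1/2}\big).\]
Substitute (\ref{eq:expansion}) for $\delta_t$ and the first expansion for $\ell_i$. $\Box$

\paragraph{Proof of Proposition \ref{prop:forecast}:} The forecast is unchanged if the regressors are replaced by $\hat z_t=z_t+(\delta_t',0')'$. With $\vartheta=(\gamma',\beta')'$, the regression becomes $y_{t+h}=\hat z_t'\vartheta+\epsilon_{t+h}-\gamma'\delta_t$. By (\ref{eq:delta}), the assumptions, and the Cauchy--Schwarz inequality,
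\[\frac1T\sum\|\delta_t\|^2=O_p(\theta^{-2}),\qquad\frac1T\sum\delta_t(z_t',\epsilon_{t+h})=o_p(\theta^{-1}).\]
Thus $T^{-1}\sum\hat z_t\hat z_t'\pconv\bm\Sigma_z$, and the least squares estimate satisfies
\[\hat\vartheta-\vartheta=\bm\Sigma_z^{-1}\frac1T\sum z_t\epsilon_{t+h}+o_p(\theta^{-1}+T^{-1/2}).\]
The forecast error is $\hat z_T'(\hat\vartheta-\vartheta)+\gamma'\delta_T$. Apply (\ref{eq:expansion}) at $t=T$. $\Box$

\subsection*{Proof of Results in Section 5}

\paragraph{Proof of Proposition \ref{prop:window}:} The covariance matrix of each error series has spectral norm at most $3/2$. A standard Gaussian $T\times N$ matrix has expected spectral norm at most $\sqrt N+\sqrt T$, so A2 holds. Let $s_w=\F'\W\F/T$. Then $s_w=1+\varrho\cos(2\psi+\psi_0)$ for some nonrandom $\varrho\in[0,1]$ and $\psi_0$. Hence $1-|\cos(2\psi+\psi_0)|\le s_w\le2$. The lower bound is positive almost surely and has a fixed law, which gives A3. Assumption A1 is clear.

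\emph{Expansion.} Let $d^2$ be the largest eigenvalue of $\bm S$. Weyl's inequality gives $|d-\theta\sqrt{s_w}|\le\sqrt{L/T}\|\e\|_{sp}=o_p(\theta)$. Since $r=1$, Lemma \ref{lem:series} gives
\[\hat F_t-F_t^*=\sum_{k\ge1}d^{-2k}[(\A\W)^k\F_+^*]_t.\]
Repeating (\ref{eq:transfer}) with the series for $\Xi_\tau$ started at $k=2$ shows that the terms with $k\ge2$ sum to $O_p((L\nu/\theta^2)^2)=o_p(L\nu/\theta^2)$.

For $k=1$, consider $q=T^{-1}\sum_sw_su_t'u_sF_s^*$. In an orthonormal basis of the complement of $v$, the process $u_t$ consists of $N-1$ independent copies of an error series. These are independent of $\F^*$. The variance of a product of two centered jointly Gaussian variables is at most twice the product of their variances. Therefore
\[E(q\mid\F^*)=\frac{N-1}T\sum_s\gamma_{t-s}w_sF_s^*,\qquad \mathrm{Var}(q\mid\F^*)\le\frac{9N}{2T^2}\|\W\F^*\|^2=O_p\Big(\frac{LN}T\Big).\]
As $LN/T\to\infty$, the conditional standard deviation is $o_p(LN/T)$. Further, $\sum_s\gamma_{t-s}w_s(F_s^*-F_s)$ has mean zero and variance at most $\frac32\theta^{-2}L^2\sum_k\gamma_k^2=o(L^2)$, by Parseval's identity. Finally,
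\[\sum_s\gamma_{t-s}w_sF_s=\sqrt2\,\mathrm{Re}\big(\ee^{\ii(\omega_0t+\psi)}J\big),\qquad J=\sum_s\gamma_{t-s}w_s\ee^{-\ii\omega_0(t-s)}.\]
With $\chi(x)=\ee^{\ii xt}\hat w(x)$, we have $J=(2\pi)^{-1}\int f(\omega)\chi(\omega-\omega_0)\,d\omega$, so $|J|\le3L/2$. Collecting terms and using $\nu\asymp N/T$,
\begin{equation}\label{eq:cyc}
\theta(\hat F_t-F_t^*)=\frac{LN}{T\theta}\big(Y+o_p(1)\big),\qquad Y=\frac{\sqrt2\,\mathrm{Re}(\ee^{\ii(\omega_0t+\psi)}J)}{Ls_w}=O_p(1).
\end{equation}

\emph{Part (i).} Let $\zeta(\omega)=\chi(\omega-\omega_0)+\chi(-\omega-\omega_0)$. This function is even, and $J=(4\pi)^{-1}\int f\zeta$. If $\omega$ and $\omega_0$ are independent and uniform on the circle, then so are $\omega-\omega_0$ and $-\omega-\omega_0$. For iid complex variables $Z_1,Z_2,Z_3$, the inequality $2|Z_1|\le|Z_1+Z_2|+|Z_1+Z_3|+|Z_2+Z_3|$ gives $E|Z_1+Z_2|\ge\frac23E|Z_1|$. Hence some $\omega_0$ has $(2\pi)^{-1}\int|\zeta|\ge2L/3$.

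Either the real or the imaginary part of $\zeta$, call it $\zeta_1$, then has $(2\pi)^{-1}\int|\zeta_1|\ge L/3$. The two choices $f=1\pm\frac12\mathrm{sign}(\zeta_1)$ give values of $J$ at distance at least $L/6$. For one of them, $|J|\ge L/12$. With this choice $|Y|\ge|\cos(\psi+\psi_1)|/(12\sqrt2)$ for a nonrandom $\psi_1$. Thus $1/Y=O_p(1)$, and the first claim follows from (\ref{eq:cyc}).

For the second, write
\[\theta(\hat F_t-F_t)/\sqrt{\gamma_0}=Z+c_{NT}\big(Y+o_p(1)\big),\qquad c_{NT}\asymp L\nu/\theta,\]
where $Z=v'e_t/\sqrt{\gamma_0}$ is standard normal and independent of $Y$. If $c_{NT}\to0$, the limit is $\mathcal N(0,1)$. If $c_{NT}\to\infty$ along a subsequence, the statistic is not tight. In the remaining case there is a subsequence along which $c_{NT}$ has a finite positive limit and $Y$ converges in law to an almost surely nonzero variable. A standard normal limit would force the characteristic function of that variable to equal one, which is impossible.

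\emph{Part (ii).} Here $\gamma_0=1$, $\gamma_k=\sin(\pi k/2)/(\pi k)$ for $k\ne0$, and $s_w\to1$. At $t=T$,
\[J=\sum_{k=0}^{T-1}\gamma_k\ee^{-\ii\pi k/2}=1-\frac{\ii}{\pi}\sum_{k<T,\ k\text{ odd}}\frac1k=-\frac{\ii\log T}{2\pi}+O(1).\]
Since $\sqrt2\,\mathrm{Re}(-\ii\ee^{\ii(\pi T/2+\psi)})=F_{T-1}$ and $L\asymp\log T$, the claim follows from (\ref{eq:cyc}). $\Box$

\paragraph{Proof of Proposition \ref{prop:minimax}:} Let $(v,\eta)$ be a uniformly distributed orthonormal pair in $\mathbb R^N$. Independently of it, let all $F_t$, $U_t$ and $\varepsilon_{it}$ be iid $\mathcal N(0,1)$. Put
\[X_t=\theta F_tv+\sqrt\nu\,U_t\eta+\varepsilon_t.\]
The first model has $\Lam=\theta v$ and $e_t=\sqrt\nu\,U_t\eta+\varepsilon_t$. For the second, choose $\phi\in(0,\pi/2)$ with $\sin\phi=\sqrt\nu/\theta$, and define
\begin{align*}
v^\dagger&=v\cos\phi+\eta\sin\phi,&F_t^\dagger&=F_t\cos\phi+(\nu/\theta^2)U_t,\\
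\eta^\dagger&=\eta\cos\phi-v\sin\phi,&U_t^\dagger&=U_t\cos\phi-F_t.
\end{align*}
Direct substitution gives $X_t=\theta F_t^\dagger v^\dagger+\sqrt\nu\,U_t^\dagger\eta^\dagger+\varepsilon_t$. The second model has loadings $\theta v^\dagger$, factor $F_t^\dagger$, and errors $\sqrt\nu\,U_t^\dagger\eta^\dagger+\varepsilon_t$.

The pair $(v^\dagger,\eta^\dagger)$ is again uniform and independent of the Gaussian variables. In both models the factor is iid Gaussian with variance tending to one, the error matrix has squared spectral norm $O_p(T\nu)$, and $\V'e_t$ is standard normal. So Assumptions A and B hold. Given the first vector of either pair, the second has mean zero and a covariance matrix of spectral norm $1/(N-1)$. Since $\nu/(N-1)$ is bounded, the stated properties of the errors follow.

The two infeasible estimates are $F_t^*=v'X_t/\theta$ and
\[F_t^{\dagger*}=v^{\dagger\prime}X_t/\theta=F_t^*\cos\phi+(\nu/\theta^2)U_t^*,\qquad U_t^*=U_t+\eta'\varepsilon_t/\sqrt\nu.\]
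Hence
\begin{equation}\label{eq:det}
F_{T-1}^*F_T^{\dagger*}-F_T^*F_{T-1}^{\dagger*}=\frac\nu{\theta^2}\big(F_{T-1}^*U_T^*-F_T^*U_{T-1}^*\big).
\end{equation}
The four variables on the right are independent centered normals with variances in $[1,2]$ for large $N,T$. So (\ref{eq:det}) is not $o_p(\nu/\theta^2)$ along any subsequence.

If an estimator had the stated property, then $(F_{T-1}^*,F_T^*)$ and $(F_{T-1}^{\dagger*},F_T^{\dagger*})$ would each be within $o_p(\nu/\theta^2)$ of a multiple of the same vector $(\check F_{T-1},\check F_T)$. Both are $O_p(1)$, so their determinant (\ref{eq:det}) would be $o_p(\nu/\theta^2)$. This is a contradiction. Removing the stars from (\ref{eq:det}) proves the last claim in the same way. $\Box$

\subsection*{Proof of Results in Section 6}

\paragraph{Proof of Proposition \ref{prop:het}:} By adding the two measures, we may use one $\mu$ for both Fourier representations. Primes denote transposes without conjugation. Define the matrices with $3T$ rows
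\[\bm U(\omega)=\bm\Delta_\omega\bm\varepsilon_+\hat{\bm\Psi}(\omega)'\M,\qquad \bm Y(\omega)=\bm\Delta_\omega\big\{\bm\xi_+\hat{\bm\Phi}(\omega)'+\bm\varepsilon_+\hat{\bm\Psi}(\omega)'\V\B^{-1}\big\}.\]
By Assumption A$'$,
\[\int\|\bm U\|_{sp}\,d\mu=O_p(b\sqrt{T\nu}),\qquad\int\|\bm Y\|\,d\mu=O_p\big(a\sqrt T+b\sqrt{T\nu}/\theta\big)=O_p(a\sqrt T).\]
The representation of $\bm\Psi_t$ also gives $\|\e\|_{sp}\le b\|\bm\varepsilon\|_{sp}$. Hence $(\F^{*\prime}\W\F^*/T)^{-1}=O_p(1)$, as in the proof of Proposition \ref{prop:rate}.

In the definition of $\Omega$, replace $\|\bm u_+\|_{sp}$ and $\|\F_+^*\|$ by these two integrals. Take $\lambda=\theta/C$, $\kappa=Cb^2\nu$, $\varphi=Ca$ and $c=1/C$. Then $\rho\to0$, and $\limsup P(\Omega^c)$ is arbitrarily small for large $C$.

For $1\le s\le T$, let $u_s^{(\tau)}$ and $F_s^{*(\tau)}$ be obtained by replacing $(\xi_s,\varepsilon_s)$ with $(\xi_{s+\tau},\varepsilon_{s+\tau})$ while keeping $\bm\Phi_s$ and $\bm\Psi_s$. Then
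\begin{equation}\label{eq:mod}
u_s^{(\tau)\prime}=\int\ee^{-\ii\omega\tau}[\bm U(\omega)]_{s+\tau}\,d\mu,\qquad F_s^{*(\tau)\prime}=\int\ee^{-\ii\omega\tau}[\bm Y(\omega)]_{s+\tau}\,d\mu.
\end{equation}
At $\tau=0$ this shows that $\|\bm u\|_{sp}^2\le T\kappa$ on $\Omega$. Lemma \ref{lem:series} therefore applies with $T$ rows in place of $3T$. Define
\[q_k^{(\tau)}=\big[(\bm u^{(\tau)}\bm u^{(\tau)\prime}\W/T)^k\F^{*(\tau)}\big]_t,\qquad\Xi_\tau=\sum_{k\ge1}(c\lambda)^{-2k}\|q_k^{(\tau)}\|.\]
On $\Omega$ we have $\|R_t\|\le3\lambda\Xi_0/2$, and the $\Xi_\tau$ have a common law by stationarity.

Substitute (\ref{eq:mod}) and the Fourier representation of $\W_\tau$ into $q_k^{(\tau)}$. Each inner time index $s+\tau$ may be allowed to run over $1,\ldots,3T$, because the added terms have zero weight. Then $T^kq_k^{(\tau)}$ is an integral over $3k+1$ frequencies of a scalar of modulus one times row $t+\tau$ of
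\[\bigg\{\prod_{j=1}^k\bm U(\omega_{3j-2})\bm U(\omega_{3j-1})'\,\hat w(\omega_{3j})\bm\Delta_{\omega_{3j}}\bigg\}\bm Y(\omega_{3k+1}).\]
The frequencies $\omega_{3j}$ are integrated against $d\omega/2\pi$ and the others against $\mu$. This matrix does not depend on $\tau$. As in Lemma \ref{lem:shift}, Minkowski's inequality gives $(T^{-1}\sum_\tau\|q_k^{(\tau)}\|^2)^{1/2}\le(L\kappa)^k\varphi$ on $\Omega$. Thus (\ref{eq:transfer}) holds, and $R_t=O_p(ab^2L\nu/\theta)$. Equation (\ref{eq:R}) completes the proof. $\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.
\item Bai, J. and S. Ng (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} 70, 191--221.
\item Bai, J. and S. Ng (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. \emph{Econometrica} 74, 1133--1150.
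\item Bai, J. and S. Ng (2023). Approximate factor models with weaker loadings. \emph{Journal of Econometrics} 235, 1893--1916. arXiv:2109.03773.
\item Bennett, G. (1977). Schur multipliers. \emph{Duke Mathematical Journal} 44, 603--639.
\item Calder\'on, A. P. (1968). Ergodic theory and translation-invariant operators. \emph{Proceedings of the National Academy of Sciences} 59, 349--353.
\item Choi, J. and M. Yuan (2024). High dimensional factor analysis with weak factors. arXiv:2402.05789.
\item Dahlhaus, R. (1988). Small sample effects in time series analysis: a new asymptotic theory and a new estimate. \emph{Annals of Statistics} 16, 808--841.
\item Eldridge, J., M. Belkin and Y. Wang (2018). Unperturbed: spectral analysis beyond Davis--Kahan. \emph{Proceedings of Algorithmic Learning Theory}.
\item Fan, J., Y. Yan and Y. Zheng (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.
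\item Jiang, P., Y. Uematsu and T. Yamagata (2026). Revisiting asymptotic theory for principal component estimators of approximate factor models. arXiv:2311.00625, version of August 2026.
\item Kwapie\'n, S. and A. Pe{\l}czy\'nski (1970). The main triangle projection in matrix spaces and its applications. \emph{Studia Mathematica} 34, 43--68.
\item Lyu, Z. and M. Yuan (2026). Weak factor analysis via temporally weighted PCA. arXiv:2508.15675, version of October 2026.
\item Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. \emph{Journal of Econometrics} 168, 244--258.
\item Stock, J. H. and M. W. Watson (2002). Forecasting using principal components from a large number of predictors. \emph{Journal of the American Statistical Association} 97, 1167--1179.
\item Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In \emph{High Dimensional Probability VII}. Birkh\"auser.
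\item Zhang, Y., M. Barigozzi and H. Cho (2026). Simultaneous inference for high-dimensional factor models. arXiv:2612.33966.
\item Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
\end{list}

\end{document}
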